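# Sample complexity of low Tucker rank tensor completion with sparsity penalties on the core and the factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Zhang, Chen, and Qi relaxed low Tucker rank tensor completion by truncated nuclear norms of the factor matrices and $\ell_1$ norms of the factors and the core, and asked how the sparsity measure should be chosen. We determine, up to logarithmic factors, how many random entries the global minimizers of this model need. The data is a Gaussian Tucker tensor of order $m\ge3$, side $n$, and rank $r$ at least polylogarithmic in $n$. For a fixed sparsity weight and $r\le n^{2/3}$, the answer is $nr^{3m/4}+r^{3m/2}$, whereas $nr+r^m$ entries suffice before relaxation. Below this threshold every minimizer has relative error at least $1-o(1)$. Above it every minimizer has relative error $o(1)$ after its entries are clipped. If an entrywise bound is added to the model, both statements hold without clipping. For the $\ell_p$ version with $1\le p\le2$, the threshold is $n\sqrt K+K$ with $K=\min\{n,r^{2-p/2}\}^m$. For $p<1$ and $r\le n^{p/2}$, we prove a lower bound that exceeds the $\ell_1$ threshold, but we do not match it. For $1\le p\le2$ and small ranks, we also find how small the weight must be to restore the optimal sample size.

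**KEYWORDS** lower bound, sample complexity, sparsity, tensor completion, truncated nuclear norm, Tucker rank

## 1 | INTRODUCTION

Tensor completion asks for the missing entries of a multiway array, such as a color video or a medical volume. A common assumption is that the array has low Tucker rank.[1–3] Let $\overline{\mathcal X}\in\mathbb R^{n\times\cdots\times n}$ have order $m$, let $P_\Omega$ keep the entries in the observed set $\Omega$, and write $[\mathcal H;V]=\mathcal H\times_1V_1\times_2\cdots\times_mV_m$. Yu et al.[4] showed that minimizing the sum of the Tucker ranks is equivalent to

$$\min\ \sum_{i=1}^m\operatorname{rank}(V_i)\quad\text{s.t.}\quad P_\Omega([\mathcal H;V])=P_\Omega(\overline{\mathcal X}),\tag{1}$$

where $\mathcal H\in\mathbb R^{n\times\cdots\times n}$ and $V_i\in\mathbb R^{n\times n}$. Their relaxation of (1) is the case $p=1$ of

$$\min\ \sum_{i=1}^m\Big(\sum_{j>r}\sigma_j(V_i)^p+\lambda\|V_i\|_p^p\Big)+\lambda\|\mathcal H\|_p^p\quad\text{s.t.}\quad P_\Omega([\mathcal H;V])=P_\Omega(\overline{\mathcal X}).\tag{2}$$

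Here $\|\cdot\|_p$ is the entrywise $\ell_p$ (quasi-)norm, and the $r$ largest singular values are unpenalized, as in their algorithm. They studied convergence and tested the model on Gaussian Tucker tensors and visual data. They closed by observing that the sparsity terms might be too loose a relaxation, and left the choice of a better measure open.

Related penalties on Tucker factors and cores appear in References 5 and 6. The closest statistical results concern other models. Mu et al.[7] proved that the convex sum of nuclear norms of the unfoldings needs order $rn^{m-1}$ Gaussian measurements, while rank minimization needs only $O(nr+r^m)$. Zhang and Ng[8] obtained nearly minimax error bounds for nonnegative Tucker models with $\ell_0$ penalties and a core of known size. Fan et al.[9] gave upper bounds for norm penalties on CP factors, and their bounds favor sharper penalties. None of these results gives a lower bound for (2) beyond the number of degrees of freedom, and we know of no earlier result that does.

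In this article, we prove such lower bounds for Gaussian Tucker tensors, together with upper bounds that match them for $1\le p\le2$. Table 1 lists the case $m=3$. Although (2) is given the true rank, no $p\in(0,2]$ attains the sample size of (1) at small ranks when $\lambda$ is fixed. Moreover, $\ell_1$ is worse than $\ell_2$, and $p<1$ is worse still.

**TABLE 1** Sample sizes for $m=3$ and fixed $\lambda$, up to logarithmic factors, in the sense of Definition 1

| Model | Sample size | Range |
|---|---|---|
| (1) | at most $nr+r^3$ | $r\le n$ |
| (2), $p=2$ | $nr^{3/2}+r^3$ | $r\le n$ |
| (2), $p=1$ | $nr^{9/4}+r^{9/2}$ | $r\le n^{2/3}$ |
| (2), $p=1$ | $n^3$ | $r\ge n^{2/3}$ |
| (2), $p=1/2$ | at least $nr^{19/8}$ | $r\le n^{1/4}$ |

The reason is that rescaling turns the sum in (2) into a product, which favors interpolants with very unequal ranks. The main step is to show that every decomposition that approximates $\overline{\mathcal X}$, however overcomplete, has a larger product than these interpolants.

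Several of our tools are borrowed. The rescaling argument is familiar from CP models.[9,10] The interpolants adapt hashing from CountSketch and its tensor version.[11,12] The lower bound uses greedy corrections in the manner of Frieze and Kannan.[13] The upper bound combines Maurey's sampling argument,[14] the sketch of Alon et al.,[15] generalization by compression,[16] and the counting of sign patterns as in Reference 17.

Section 2 fixes the setting. Section 3 reformulates (2) and states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 lists what remains open.

## 2 | PRELIMINARY KNOWLEDGE

Fix $m\ge3$ and $0<p\le2$, and put $L=\log n$. The letter $C$ denotes positive constants depending only on $m$ and $p$, and $n$ is always sufficiently large. We write $a\lesssim b$ for $a\le L^Cb$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Throughout, $L^9\le r\le n$.

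We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $H_{(i)}$ for the mode-$i$ unfolding of $\mathcal H$. The orthogonal projection onto a subspace $S$ is $P_S$, and $P_S^\perp=I-P_S$. An *atom* is an outer product $x_1\circ\cdots\circ x_m$ of unit vectors.

The data follow the synthetic model of Reference 4:

$$\overline{\mathcal X}=[\mathcal G;U],\qquad \mathcal G\in\mathbb R^{r\times\cdots\times r},\quad U_i\in\mathbb R^{n\times r}.$$

All entries are independent, with law $\mathcal N(0,r^{-m})$ in $\mathcal G$ and $\mathcal N(0,1)$ in $U_i$. The scale of $\mathcal G$ is immaterial because (2) is homogeneous. The set $\Omega$ consists of $N$ independent uniform draws from $[n]^m$, independent of $\overline{\mathcal X}$. We put $\operatorname{err}(\mathcal Y)=\|\mathcal Y-\overline{\mathcal X}\|_F/\|\overline{\mathcal X}\|_F$.

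Two standard inequalities are used repeatedly. If $x'$ is obtained by deleting the $k\ge1$ entries of $x$ that are largest in absolute value, then

$$\|x'\|_q\le k^{1/q-1/p}\|x\|_p,\qquad p\le q\le\infty.\tag{3}$$

For a matrix $V$ with columns $v_a$, the spectrum of $V^TV$ majorizes its diagonal, so

$$\sum_j\sigma_j(V)^p\le\sum_a\|v_a\|^p\le\|V\|_p^p.\tag{4}$$

We also use the Chernoff bound: a binomial variable with mean $\mu$ exceeds $2\mu+x$ with probability at most $2^{-x}$.

**Lemma 1.** *W.h.p., for all $i\in[m]$,*

$$\|U_i\|\le3\sqrt n,\quad\|G_{(i)}\|\le3r^{-1/2},\quad\|\mathcal G\|_F\le3,\quad\|\overline{\mathcal X}\|_\infty\le L,\quad\|\overline{\mathcal X}\|_F\ge\tfrac12n^{m/2}.$$

*Proof.* An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$.[18] This gives the first two bounds, and the second implies the third. W.h.p. all rows of the $U_i$ have squared norm $(1+o(1))r$. Condition on such $U_i$. Each entry of $\overline{\mathcal X}$ is then Gaussian with variance $1+o(1)$, which gives the fourth bound. Also, $\|\overline{\mathcal X}\|_F^2$ has mean $(1+o(1))n^m$ and variance $2r^{-2m}\prod_i\|U_i^TU_i\|_F^2\le Cn^{2m}r^{-m}$. Chebyshev's inequality gives the last bound. ∎

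From now on we work on the event of Lemma 1.

**Lemma 2** (Reference 19, Section 6.2). *Any $q$ real polynomials of degree at most $D$ in $d\ge2$ variables realize at most $(50Dq)^d$ sign vectors in $\{-1,0,1\}^q$.*

**Lemma 3** (References 15 and 20). *There is a list of at most $(2d)^4$ vectors in $\{\pm1\}^d$ whose uniformly chosen member has four-wise independent uniform coordinates. Every random sign vector $\xi$ with such coordinates satisfies*

$$\mathbb E\langle\xi,x\rangle\langle\xi,y\rangle=\langle x,y\rangle,\qquad\mathbb E\langle\xi,x\rangle^2\langle\xi,y\rangle^2\le3\|x\|^2\|y\|^2.\tag{5}$$

## 3 | REFORMULATION OF THE RELAXED MODEL AND MAIN RESULTS

Let $\tau(V)=\sum_{j>r}\sigma_j(V)^p$ and $g(V)=\|V\|_p^p+\tau(V)/\lambda$. Define the costs

$$c(\mathcal H,V)=\|\mathcal H\|_p^p\prod_{i=1}^m\frac{\|V_i\|_p^p}{n},\qquad c_\lambda(\mathcal H,V)=\|\mathcal H\|_p^p\prod_{i=1}^m\frac{g(V_i)}{n}.$$

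Multiplying the $m+1$ blocks by positive scalars with product one changes neither the costs nor $[\mathcal H;V]$. By (4),

$$c\le c_\lambda\le(1+1/\lambda)^mc.\tag{6}$$

**Lemma 4.** *Problem (2) has an optimal solution. Every optimal solution minimizes $c_\lambda$ among feasible tuples and satisfies $c_\lambda\le Cr^{m(2-p/2)}$.*

*Proof.* The objective is continuous and coercive, and the feasible set is closed and nonempty. By the arithmetic–geometric mean inequality, the objective is at least $(m+1)\lambda(n^mc_\lambda)^{1/(m+1)}$. Equality holds after rescaling so that $\|\mathcal H\|_p^p=g(V_1)=\cdots=g(V_m)$. If a block vanishes, replace the tuple by zero instead. Hence optimal solutions minimize $c_\lambda$.

The tuple $(\mathcal G,U)$, padded with zeros, is feasible. It has $\tau(U_i)=0$, and Hölder's inequality gives $\|\mathcal G\|_p^p\le3^pr^{m(1-p/2)}$ and $\|U_i\|_p^p\le3^pnr$. ∎

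**Definition 1.** The model *fails* if w.h.p. every optimal solution has $\operatorname{err}([\mathcal H;V])\ge1-1/L$. It *succeeds* if w.h.p. every optimal solution has $\operatorname{err}(\operatorname{clip}[\mathcal H;V])\le1/L$, where $\operatorname{clip}$ projects each entry onto $[-L^3,L^3]$.

To state the results, put

$$K=\begin{cases}\min\{n,r^{2-p/2}\}^m,&1\le p\le2,\\ r^{m(2-p/2)-(1-p)},&0<p<1,\end{cases}\qquad\quad\kappa=1+\frac{n^{p/2-1}}{\lambda}.$$

In Theorems 1–3, $C_0=C_0(m,p)$ is a sufficiently large constant and $L^{C_0}\le r\le n$.

**Theorem 1.** *Let $1\le p\le2$ and $\lambda\ge1/L$. Model (2) fails if $N\le L^{-C_0}(n\sqrt K+K)$ and succeeds if $N\ge L^{C_0}(n\sqrt K+K)$.*

The next result shows what is gained by giving the truncated term more weight.

**Theorem 2.** *Let $1\le p\le2$, let $\lambda>0$ be arbitrary, and suppose that $r^{m(2-p/2)}\le nr$. Model (2) fails if*

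$$n\le N\le L^{-C_0}\,n\min\{\sqrt{K/\kappa},\,r^{m-1}\},$$

*and succeeds if $N\ge L^{C_0}n(r+\sqrt{K/\kappa})$.*

Thus the threshold is $n\sqrt{K/\kappa}$ whenever $r\le\sqrt{K/\kappa}\le r^{m-1}$. The second inequality is automatic if $mp\ge4$. For $p=1$, any $m\ge3$, and $r^{3m/2-1}\le n$, the sample size $nr$ is reached exactly when $\lambda\le n^{-1/2}r^{2-3m/2}$, up to logarithmic factors.

**Theorem 3.** *Let $0<p<1$, $\lambda\ge1/L$, and $r\le n^{p/2}$. Model (2) fails if $N\le L^{-C_0}(n\sqrt K+K)$. It succeeds if $N\ge L^{C_0}(n\sqrt{K'}+K')$, where $K'=r^{1-p}K$.*

Here $K=r^{3m/2+(1-p)(m/2-1)}$, so every $p<1$ is worse than $p=1$ by a power of $r$.

*Remark* 1. Theorems 1–3 also hold if the constraint $\|[\mathcal H;V]\|_\infty\le L^3$ is added to (2). Indeed, the constraint is closed and invariant under rescaling. The only tuples that we compare with an optimal one are $(\mathcal G,U)$ and those of Lemma 5, and all of them satisfy it. In that model clipping does nothing, so failure and success refer to the same estimator.

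## 4 | THE LOWER BOUND

### 4.1 | Construction of interpolants

We first construct feasible tuples of small cost that only store the observations.

**Lemma 5.** *(a) There is a feasible tuple with $c\le NL^p$.*

*(b) Let $s=\max\{1,N/n\}$, $b=\lceil L^2s^{1/(m-1)}\rceil$, and $\ell=\lceil3L\rceil$. If $\ell b^{m-1}\le n$, then w.h.p. there is a feasible tuple with $c\lesssim s^2$. If also $\ell b\le r$, this tuple has $c_\lambda\lesssim\kappa s^2$.*

*In both cases $\|[\mathcal H;V]\|_\infty\le L^3$.*

*Proof.* For (a), take $\mathcal H=P_\Omega(\overline{\mathcal X})$ and $V_i=I$.

For (b), the Chernoff bound shows that w.h.p. the following holds for all $j\in[n]^m$ and all nonempty $T\subseteq\{2,\dots,m\}$: at most $2sn^{|T|-m+1}+CL$ samples agree with $j$ outside $T$. Fix such an $\Omega$.

Choose independent uniform maps $h_{u,i}:[n]\to[b]$ for $u\in[\ell]$ and $2\le i\le m$. Put $h_u(j)=(h_{u,2}(j_2),\dots,h_{u,m}(j_m))$. Call $j\in\Omega$ *isolated in round $u$* if no other $j'\in\Omega$ has $j'_1=j_1$ and $h_u(j')=h_u(j)$. An index that differs from $j$ exactly on $T$ collides with it with probability $b^{-|T|}$. Since $b\le n$, the probability that $j$ is not isolated in a given round is at most

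$$\sum_{T\neq\emptyset}\big(2sn^{|T|-m+1}+CL\big)b^{-|T|}\le2^m\Big(\frac{2s}{b^{m-1}}+\frac{CL}b\Big)\le\frac12.$$

As $N\le n^2$, we have $N2^{-\ell}<1$. We can therefore fix maps such that each $j\in\Omega$ is isolated in some round $u(j)$.

Label $\ell b^{m-1}$ columns of $V_1$ by pairs $(u,a)$ with $a=(a_2,\dots,a_m)\in[b]^{m-1}$. For $i\ge2$, label $\ell b$ columns of $V_i$ by pairs $(u,a_i)$. Set

$$\begin{aligned}
\mathcal H\big((u,a),(u,a_2),\dots,(u,a_m)\big)&=1&&\text{for all }u,a,\\
V_i\big(x,(u,h_{u,i}(x))\big)&=1&&\text{for all }u,\ x\in[n],\ i\ge2,\\
V_1\big(j_1,(u(j),h_{u(j)}(j))\big)&=\overline{\mathcal X}_j&&\text{for all }j\in\Omega,
\end{aligned}$$

and set all other entries to zero. Then $[\mathcal H;V]_j=\sum_uV_1(j_1,(u,h_u(j)))$. By isolation, the assignments are consistent and this sum equals $\overline{\mathcal X}_j$ for $j\in\Omega$. It is at most $\ell L\le L^3$ in absolute value for every $j$.

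We have $\|\mathcal H\|_p^p\lesssim s$, $\|V_1\|_p^p\lesssim ns$, and $\|V_i\|_p^p=\ell n$ for $i\ge2$. Hence $c\lesssim s^2$. By Hölder's inequality,

$$\tau(V_1)\le(\ell b^{m-1})^{1-p/2}\|V_1\|_F^p\lesssim sn^{p/2},$$

so $g(V_1)\lesssim\kappa ns$. If $\ell b\le r$, then $\tau(V_i)=0$ for $i\ge2$, and so $c_\lambda\lesssim\kappa s^2$. ∎

### 4.2 | Cost analysis

We now show that no tuple of small cost approximates $\overline{\mathcal X}$. Given a tuple, we perturb $U_i$ and $\mathcal G$ slightly so that the perturbed tensor has small inner product with $[\mathcal H;V]$. Put $\delta=L^{-8}$.

**Lemma 6.** *W.h.p. each $U\in\{U_1,\dots,U_m\}$ has the following property. For every $V\in\mathbb R^{n\times n}$ with $\|V\|_p^p\le n$, there is $U'\in\mathbb R^{n\times r}$ such that*

$$\|U'\|\le3\sqrt n,\qquad\|U-U'\|_F\le L^{-3}\sqrt{nr},\qquad U'^TV/n=W^0+W^1,$$

*where $\|W^0\|\lesssim r^{-1/p}$, $\|W^1\|\lesssim n^{-1/2}$, and every column of $W^1$ has norm $\lesssim\sqrt r/n$.*

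*Proof.* Let $t=\lceil\delta nr\rceil$. Consider the $n\times n$ matrices $A$ with $\|A\|_p^p\le n$ and at most $t$ nonzero entries, all integer multiples of $n^{-1-1/p}$. Fix a singular value decomposition of each. For $J\subseteq[n]$ with $|J|\le10\delta n$, let $S(A,J)$ be spanned by the first $\lceil\delta n\rceil$ left singular vectors of $A$ and the columns of $A$ indexed by $J$.

There are at most $\exp(C\delta nrL)$ such subspaces. They do not depend on $U$, and each has dimension at most $12\delta n$. For each of them, $\|P_SU\|_F$ is a 1-Lipschitz function of $U$ with mean at most $\sqrt{12\delta nr}$. By Gaussian concentration and a union bound, w.h.p. all of them satisfy

$$\|P_SU\|_F\le C\sqrt{\delta Lnr}.\tag{7}$$

Given $V$, form $A$ by keeping its $t$ largest entries and rounding them toward zero to the grid. By (3), the remainder $B=V-A$ satisfies

$$\|B\|_F\le n^{1/p}t^{1/2-1/p}+n^{-1/p}\lesssim\sqrt n\,r^{1/2-1/p}.$$

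Initially let $J$ index the columns of $A$ with norm above $\delta^{-1/p}$. By (4) there are at most $\delta n$ of them. Write $S=S(A,J)$. While some column $a$ of $A$ satisfies

$$\|U^TP_S^\perp a\|>\sqrt{r/\delta}\,\|a\|,$$

add its index to $J$ and update $S$. Each step decreases $\|P_S^\perp U\|_F^2$ by $\|U^TP_S^\perp a\|^2/\|P_S^\perp a\|^2>r/\delta$. Since $\|U\|_F^2\le9nr$, there are at most $9\delta n$ steps. Thus (7) holds for the final $S$.

Let $R=U^TP_S^\perp B/n$, so that $\|R\|_F\lesssim r^{1/2-1/p}$. Let $Q$ project $\mathbb R^r$ onto the orthogonal complement of the first $\lceil\delta r\rceil$ left singular vectors of $R$. Define

$$U'=P_S^\perp UQ,\qquad W^0=QR,\qquad W^1=QU^TP_S^\perp A/n.$$

Then $\|U'\|\le\|U\|$, and

$$\|U-U'\|_F\le\|P_SU\|_F+3\sqrt{n\lceil\delta r\rceil}\le L^{-3}\sqrt{nr}.$$

Next, $\|W^0\|\le\|R\|_F/\sqrt{\delta r}\lesssim r^{-1/p}$. By (4), $\|P_S^\perp A\|\le\delta^{-1/p}$, so $\|W^1\|\lesssim n^{-1/2}$. The columns of $W^1$ indexed by $J$ vanish. By the stopping rule, the others have norm at most $\sqrt{r/\delta}\,\delta^{-1/p}/n$. ∎

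**Lemma 7.** *W.h.p. the following holds. Let $D$ be any set of at most $\delta r^2$ unit vectors in $\mathbb R^r$, and let $T$ be any set of at most $\delta r^{m-1}$ atoms. There is $\mathcal G'$ with $\|\mathcal G'\|_F\le3$ and $\|\mathcal G-\mathcal G'\|_F\le L^{-3}$ such that*

*(i) $|\langle\mathcal G',\mathcal A\rangle|\le(\delta r^{m-1})^{-1/2}$ for every atom $\mathcal A$;*

*(ii) $|\langle\mathcal G',\mathcal A\rangle|\le(\delta r^m)^{-1/2}$ for every atom with all factors in $D$;*

*(iii) $|\langle\mathcal G',\mathcal A\rangle|\le r^{-m/p}$ for every $\mathcal A\in T$.*

*Proof.* Let $\Sigma$ be the set of linear combinations of at most $19\delta r^m$ atoms that together use at most $(10m+1)\delta r^{m-1}$ distinct unit vectors, with coefficients of total absolute value at most $9r^{m/p}$. Round the vectors and coefficients to precision $n^{-C}$, and record which vectors form each atom. This gives a $\delta$-net of $\Sigma$ in Frobenius norm with at most $\exp(C\delta r^mL)$ elements.

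For fixed $\mathcal E$, the variable $\langle\mathcal G,\mathcal E\rangle$ is centered Gaussian with variance $r^{-m}\|\mathcal E\|_F^2$. A union bound over the net shows that w.h.p.

$$\langle\mathcal G,\mathcal E\rangle\le C\sqrt{\delta L}\,\|\mathcal E\|_F+4\delta\qquad\text{for all }\mathcal E\in\Sigma.\tag{8}$$

Given $D$ and $T$, start from $\mathcal G'=\mathcal G$. While an atom $\mathcal A$ violates (i), (ii), or (iii), subtract $\gamma\mathcal A$ from $\mathcal G'$, where $\gamma=\langle\mathcal G',\mathcal A\rangle$. Each step decreases $\|\mathcal G'\|_F^2$ by $\gamma^2$, so $\sum\gamma^2\le9$. Since always $|\gamma|>r^{-m/p}$, the process stops and $\sum|\gamma|\le9r^{m/p}$.

At most $9\delta r^{m-1}$ steps come from (i), and at most $9\delta r^m$ come from (ii). The other steps use atoms of $T$. Since $m\ge3$, we have $|D|\le\delta r^{m-1}$, and therefore $\mathcal E=\mathcal G-\mathcal G'$ belongs to $\Sigma$. Finally, $\|\mathcal G-\mathcal E\|_F\le\|\mathcal G\|_F$ gives $\|\mathcal E\|_F^2\le2\langle\mathcal G,\mathcal E\rangle$. With (8), this yields $\|\mathcal E\|_F\le C\sqrt{\delta L}\le L^{-3}$. ∎

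These two lemmas give the main estimate, which does not involve $\Omega$.

**Theorem 4.** *Suppose that $1\le p\le2$, or that $p<1$ and $r\le n^{p/2}$. There is $C_1=C_1(m,p)$ such that w.h.p. every tuple with $c(\mathcal H,V)\le L^{-C_1}K$ satisfies $\operatorname{err}([\mathcal H;V])\ge1-1/L$.*

*Proof.* We may assume that $\mathcal Y=[\mathcal H;V]\ne0$. Rescale so that $\|V_i\|_p^p=n$ and $\|\mathcal H\|_p^p=c$. Take $U_i'$, $W_i^0$, and $W_i^1$ from Lemma 6.

Put $d=\lfloor\delta r^2/(2m)\rfloor$. If $n>d$, which is always the case when $p<1$, our assumptions give $n^{-1/2}\lesssim r^{-1/p}$. In that case we absorb $W_i^1$ into $W_i^0$ and set $W_i^1=0$. In either case, for $e\in\{0,1\}$, the columns of $W_i^e$ have norm $\lesssim\alpha_e$ and $\|W_i^e\|\lesssim\beta_e$, where

$$\alpha_0=\beta_0=r^{-1/p},\qquad\alpha_1=\sqrt r/n,\qquad\beta_1=n^{-1/2}.$$

From each of these $2m$ matrices select the $\min\{d,n\}$ longest columns. Let $D$ consist of the nonzero selected columns, normalized. A nonzero unselected column belongs to some $W_i^0$. As that matrix has $r$ rows, the column has norm at most

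$$\|W_i^0\|_F/\sqrt d\le\sqrt{r/d}\,\|W_i^0\|\lesssim r^{-1/2}\alpha_0.\tag{9}$$

If $p\ge1$, let $T=\emptyset$. If $p<1$, let $I$ index the $t=\lfloor\delta r^{m-1}\rfloor$ largest entries of $\mathcal H$. For each $a\in I$, form the outer product of column $a_i$ of $W_i^0$ over $i\in[m]$. Let $T$ consist of the nonzero products, normalized.

Take $\mathcal G'$ from Lemma 7 and put $\mathcal X'=[\mathcal G';U']$. Replacing the factors one at a time, and then the core, gives

$$\begin{aligned}\|\overline{\mathcal X}-\mathcal X'\|_F&\le\sum_i\|U_i-U_i'\|_F\|G_{(i)}\|(3\sqrt n)^{m-1}+\|\mathcal G-\mathcal G'\|_F(3\sqrt n)^m\\&\le CL^{-3}n^{m/2}.\end{aligned}\tag{10}$$

Moreover,

$$\langle\mathcal X',\mathcal Y\rangle=n^m\sum_{e\in\{0,1\}^m}\langle\mathcal H,\mathcal Z^e\rangle,\qquad\mathcal Z^e=\mathcal G'\times_1(W_1^{e_1})^T\times_2\cdots\times_m(W_m^{e_m})^T.$$

We claim that

$$\|\mathcal Z^e\|_\infty\lesssim\prod_i(r^{-1/2}\alpha_{e_i}),\qquad\|\mathcal Z^e\|_F\lesssim\prod_i\beta_{e_i}.\tag{11}$$

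Each entry of $\mathcal Z^e$ pairs $\mathcal G'$ with an outer product of $m$ columns. If all of them are selected, apply (ii). Otherwise apply (i) and (9). This proves the first bound, and the second follows from $\|\mathcal G'\|_F\le3$.

Suppose that $1\le p\le2$, and let $p'$ be the conjugate exponent. Then

$$\|\mathcal Z^e\|_{p'}\le\|\mathcal Z^e\|_\infty^{2/p-1}\|\mathcal Z^e\|_F^{2-2/p}.$$

By (11), a mode with $e_i=0$ contributes the factor $r^{1/2-2/p}=(r^{2-p/2})^{-1/p}$, and a mode with $e_i=1$ contributes $n^{-1/p}$. Hölder's inequality gives

$$|\langle\mathcal H,\mathcal Z^e\rangle|\lesssim\|\mathcal H\|_pK^{-1/p}.\tag{12}$$

Suppose that $p<1$, so that only $e=0$ contributes. By (iii), the entries in $I$ contribute $\lesssim\|\mathcal H\|_1r^{-2m/p}\le\|\mathcal H\|_pK^{-1/p}$. By (3) and (11), the other entries contribute at most

$$t^{1-1/p}\|\mathcal H\|_p\|\mathcal Z^0\|_\infty\lesssim\|\mathcal H\|_p\,r^{(m-1)(1-1/p)-m/2-m/p}=\|\mathcal H\|_pK^{-1/p}.$$

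So (12) holds in this case too.

Thus $|\langle\mathcal X',\mathcal Y\rangle|\lesssim n^m(c/K)^{1/p}$. Put $\varepsilon=L^{-2}$. For $C_1$ large, (10) and Lemma 1 give

$$|\langle\overline{\mathcal X},\mathcal Y\rangle|\le\varepsilon\|\overline{\mathcal X}\|_F\|\mathcal Y\|_F+\varepsilon\|\overline{\mathcal X}\|_F^2.$$

Expanding $\|\overline{\mathcal X}-\mathcal Y\|_F^2$ and minimizing over $\|\mathcal Y\|_F$, we obtain $\operatorname{err}(\mathcal Y)^2\ge1-2\varepsilon-\varepsilon^2\ge(1-1/L)^2$. ∎

*Proof of failure in Theorems 1–3.* By Lemma 4, (6), and Theorem 4, it suffices to find one feasible tuple with $c_\lambda\le L^{-C_1}K$. The implicit constants below do not depend on $C_0$.

In Theorems 1 and 3, (6) gives $c_\lambda\lesssim c$. If $K\ge n^2$, then $N\le2L^{-C_0}K$, and Lemma 5(a) gives $c_\lambda\lesssim L^{-C_0}K$. If $K<n^2$, then $\sqrt K\ge r\ge L^{C_0}$ implies

$$s\le2L^{-C_0}\sqrt K\le2L^{-C_0}n.$$

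Hence $\ell b^{m-1}\le n$ for $C_0$ large, and Lemma 5(b) gives $c_\lambda\lesssim L^{-2C_0}K$.

In Theorem 2, we have $K\le n^2$, so $s=N/n\le L^{-C_0}\min\{n,r^{m-1}\}$. Both conditions of Lemma 5(b) hold for $C_0$ large, and $c_\lambda\lesssim\kappa s^2\le L^{-2C_0}K$. In every case a sufficiently large $C_0$ gives the required bound. ∎

## 5 | THE UPPER BOUND

### 5.1 | Compression of tuples of small cost

We show that the interpolants of Lemma 5 are essentially the only obstruction to recovery. Fix a dictionary consisting of the $n^m$ coordinate tensors and the sign tensors supplied by Lemma 3 in dimension $n^m$. For positive integers $k$ and $t$, let $\mathbb F(k,t)$ be the set of tensors $[\widehat{\mathcal H};\widehat V]+\mathcal R$ such that

- $\widehat{\mathcal H}$ is a linear combination of at most $2t$ dictionary elements;
- each $\widehat V_i$ is the sum of a matrix with at most $k$ nonzeros per row and a matrix of rank at most $3k$;
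- $\mathcal R$ is a sum of at most $mk$ rank-one tensors.

Put $\eta=L^{-10}$.

**Lemma 8.** *Let $\mathcal Y=[\mathcal H;V]$ with $c_\lambda(\mathcal H,V)\le M$, and let $k\ge r$. Let $\nu$ be a probability measure on $[n]^m$ whose $m$ marginals give each point mass at most $2/n$. There are $\mathcal Y'\in\mathbb F(k,t)$ and $\Gamma\subseteq[n]^m$ with $\nu(\Gamma)\le2m\eta$ such that*

$$\sum_{j\notin\Gamma}\nu_j(\mathcal Y_j-\mathcal Y'_j)^2\lesssim\Big(\frac M{\kappa k^2}\Big)^{2/p}+\Big(\frac Mt\Big)^{2/p}.\tag{13}$$

*Proof.* We may assume that $\mathcal Y\neq0$. Rescale so that $g(V_i)=n$ and $\|\mathcal H\|_p^p\le M$. Each $V_i$ has at most $\eta n$ rows $v$ with $\|v\|_p^p>1/\eta$. Set these rows to zero. This increases no singular value, and it changes $\mathcal Y$ only on a set $\Gamma$ with $\nu(\Gamma)\le2m\eta$. We keep the same notation. Now every row satisfies $\|v\|\le\|v\|_p\lesssim1$.

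Write $V_i=A_i+B_i$ as follows. If $\kappa\le2$, let $A_i$ keep the $k$ largest entries of each row. Then $\|B_i\|_F\lesssim\sqrt n\,k^{1/2-1/p}$ by (3). If $\kappa>2$, let $A_i=0$. Then $k\ge r$ gives $k\sigma_{2k+1}(B_i)^p\le\tau(V_i)\le\lambda n\le2n^{p/2}/\kappa$. In both cases,

$$\sigma_{2k+1}(B_i)\lesssim\sqrt n\,(\kappa k)^{-1/p},$$

where singular values with index above $n$ are zero.

Let $S_i$ be spanned by the first $2k$ right singular vectors of $B_i$ and the first $k$ left singular vectors of $H_{(i)}$, taking all of them if there are fewer. Put $E_i=B_iP_{S_i}^\perp$ and $\widehat V_i=V_i-E_i=A_i+B_iP_{S_i}$. The matrix $\widehat V_i$ has the required form, and its rows have norm $\lesssim1$. Applying (3) and (4) to the singular values of $H_{(i)}$, we get

$$\|E_iH_{(i)}\|_F^2\le\|E_i\|^2\|P_{S_i}^\perp H_{(i)}\|_F^2\lesssim nk\Big(\frac M{\kappa k^2}\Big)^{2/p}.\tag{14}$$

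By telescoping,

$$\mathcal Y=[\mathcal H;\widehat V]+\sum_{i=1}^m\mathcal R^i,\qquad\mathcal R^i=[\mathcal H;\widehat V_1,\dots,\widehat V_{i-1},E_i,V_{i+1},\dots,V_m].$$

We approximate these $m+1$ terms separately in $L^2(\nu)$.

Fix $i$, and let $T_l$, $l\ne i$, denote the other factor matrices of $\mathcal R^i$. Take independent uniform sign vectors $\xi_l$. Form $\mathcal S=x_1\circ\cdots\circ x_m$ with

$$x_l=T_l\xi_l\quad(l\ne i),\qquad x_i=E_iH_{(i)}\bigotimes_{l\ne i}\xi_l,$$

where the Kronecker product is ordered as in the unfolding. Apply (5) to one $\xi_l$ at a time. This gives $\mathbb E\mathcal S=\mathcal R^i$ and

$$\mathbb E\mathcal S_j^2\le3^{m-1}\|(E_iH_{(i)})(j_i,:)\|^2\prod_{l\ne i}\|T_l(j_l,:)\|^2.$$

Hence $\sum_j\nu_j\mathbb E\mathcal S_j^2\lesssim\|E_iH_{(i)}\|_F^2/n$. By (14), the average of $k$ independent copies of $\mathcal S$ approximates $\mathcal R^i$ with expected squared error $\lesssim(M/(\kappa k^2))^{2/p}$.

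For the term $[\mathcal H;\widehat V]$, keep the $t$ largest entries of $\mathcal H$. By (3), the remainder $\mathcal H''$ satisfies $\|\mathcal H''\|_F^2\le t(M/t)^{2/p}$. Replace it by the average of $t$ independent copies of $\langle\mathcal H'',\Xi\rangle\Xi$, where $\Xi$ is uniform on the list from Lemma 3. An entry of $[\mathcal H'';\widehat V]$ is the inner product of $\mathcal H''$ with a tensor of Frobenius norm $\lesssim1$. By (5), the replacement is unbiased and has variance $\lesssim(M/t)^{2/p}$ at each entry.

Choose realizations whose squared errors are at most their expectations. Their sum lies in $\mathbb F(k,t)$ and satisfies (13). ∎

### 5.2 | Recovery analysis

**Theorem 5.** *There is $C_2=C_2(m,p)$ with the following property. Let $\lambda>0$, $M\ge1$, and $N\ge L^{C_2}(nr+n\sqrt{M/\kappa}+M)$. Then w.h.p. every feasible tuple with $c_\lambda\le M$ satisfies $\operatorname{err}(\operatorname{clip}[\mathcal H;V])\le1/L$.*

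*Proof.* Condition on $\overline{\mathcal X}$. Choose integers $k$ and $t$ with $r\le k\lesssim r+\sqrt{M/\kappa}$ and $t\lesssim M$, large enough that Lemma 8 bounds the left side of (13) by $\eta^3$. For $\mathcal Y'\in\mathbb F(k,t)$, define

$$\Lambda(\mathcal Y')=\{j:|\mathcal Y'_j-\overline{\mathcal X}_j|>\eta\}.$$

There are at most $\exp(C(nk+t)L)$ choices of dictionary elements and supports in the definition of $\mathbb F(k,t)$. For each choice, the entries of $\mathcal Y'$ are polynomials of degree at most $2m+1$ in at most $C(nk+t)$ real variables. Apply Lemma 2 to the $2n^m$ polynomials $\mathcal Y'_j-\overline{\mathcal X}_j\pm\eta$. It follows that there are at most $\exp(C(nk+t)L)$ distinct sets $\Lambda(\mathcal Y')$. This family does not depend on $\Omega$.

Let $\mu$ be the uniform measure on $[n]^m$, and let $\mu_N$ be the empirical measure of the draws. For $C_2$ large, Hoeffding's inequality and a union bound show that w.h.p.

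$$\mu(\Lambda(\mathcal Y'))\le\mu_N(\Lambda(\mathcal Y'))+\eta\qquad\text{for all }\mathcal Y'\in\mathbb F(k,t).\tag{15}$$

By the Chernoff bound, w.h.p. the marginals of $\mu_N$ are at most $3/n$. Then $\nu=(\mu+\mu_N)/2$ satisfies the assumption of Lemma 8.

Let $\mathcal Y$ come from a feasible tuple with $c_\lambda\le M$, and take $\mathcal Y'$ from Lemma 8. By Markov's inequality, $\Delta=\{j:|\mathcal Y_j-\mathcal Y'_j|>\eta\}$ has $\nu(\Delta)\le(2m+1)\eta$. Feasibility gives $\Lambda(\mathcal Y')\cap\Omega\subseteq\Delta$. Since $\mu,\mu_N\le2\nu$, (15) yields $\mu(\Lambda(\mathcal Y')\cup\Delta)\le C\eta$. Outside this union, $|\mathcal Y_j-\overline{\mathcal X}_j|\le2\eta$. Therefore

$$n^{-m}\|\operatorname{clip}\mathcal Y-\overline{\mathcal X}\|_F^2\le4\eta^2+C\eta L^6\le CL^{-4},$$

and the result follows from Lemma 1. ∎

*Proof of success in Theorems 1–3.* If $K=n^m$ in Theorem 1, then w.h.p. every entry is observed. In all other cases, apply Lemma 4 and Theorem 5 with $M=Cr^{m(2-p/2)}$. For Theorems 1 and 3, use $\kappa\ge1$ and $r\le\sqrt M$. For Theorem 2, use $M\le Cnr$. ∎

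*Remark* 2. The unrelaxed model (1) succeeds when $N\ge L^C(nr+r^m)$. The Tucker ranks of any optimal tensor have sum at most $mr$, and hence product at most $r^m$. Such tensors lie in at most $(mr+1)^m$ families, each parametrized by polynomials of degree $m+1$ in at most $mnr+r^m$ variables. The proof of Theorem 5 applies to these families with $\mathcal Y'=\mathcal Y$. So the loss in Theorems 1–3 is caused by the relaxation.

## 6 | CONCLUSIONS AND FUTURE WORK

For Gaussian Tucker tensors of order at least three and at least polylogarithmic rank, we found the sample complexity of model (2) up to logarithmic factors, for $1\le p\le2$ and fixed $\lambda$. The result confirms the concern raised in Reference 4. With $\ell_1$ penalties and $r\le n^{2/3}$, the model needs $nr^{3m/4}+r^{3m/2}$ entries. Since the bound applies to every global minimizer, solving the model more accurately cannot remove it. For small ranks, no other exponent $p\in(0,2]$ restores the sample size $nr$, whereas a polynomially small sparsity weight does so for $1\le p\le2$.

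Some questions remain open. Our bounds do not match for $p<1$, nor in Theorem 2 when $\sqrt{K/\kappa}>r^{m-1}$. Without the entrywise constraint of Remark 1, failure is proved for the minimizer and success for its clipped version. Finally, our results do not describe the stationary points that the symmetric block coordinate descent method reaches on the penalized splitting of (2).
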